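# Distinguishing Any Two Quantum Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given copies of a mixed state $\rho\in\mathbb C^{d\times d}$ with unknown eigenbasis, and must decide, with constant error probability, whether its spectrum is $\alpha$ or $\beta$. O'Donnell and Wright analyzed a few such pairs in their study of quantum spectrum testing. We show:

- For every $d$ and every pair $\alpha\ne\beta$, the number of copies needed is, up to an absolute constant factor, the least $m$ at which
$$\iint_{\Omega_m}\Big(\arg\prod_i\frac{z-\beta_i}{z-\alpha_i}\Big)^2\frac{dx\,dy}{y^2}$$
reaches $1$. Here $z=x+\mathrm iy$, and $\Omega_m$ is the part of the upper half-plane where $\sum_i\frac{\alpha_i}{|z-\alpha_i|^2}+\sum_i\frac{\beta_i}{|z-\beta_i|^2}\le m$.
- If all eigenvalues are promised to lie in an interval of radius $\tau$, then power sums determine the complexity of every spectrum testing problem up to a constant factor, as long as that complexity is at most a small multiple of $\tau^{-2}$.
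- An explicit pair whose first $d-1$ power sums agree has complexity $\Theta(d^3/\log d)$.

The lower bound uses polynomial interpolation, conformal mapping, and total positivity.

## 1 Introduction

Suppose a device emits independent copies of a mixed state $\rho$. Two competing models of the device each predict the eigenvalues of $\rho$, but neither predicts its eigenvectors. This happens, for example, when the models predict two different entanglement spectra. We would like to know how many copies it takes to decide between them.

**Definition 1.1.** A *spectrum* is a probability vector in $\mathbb R^d$, regarded as a multiset. For disjoint nonempty sets $\mathcal A,\mathcal B$ of spectra, $n^*(\mathcal A,\mathcal B)$ is the least $n$ for which some measurement of $\rho^{\otimes n}$ behaves as follows:

- If the spectrum of $\rho$ is in $\mathcal A$, it accepts with probability at least $2/3$.
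- If the spectrum of $\rho$ is in $\mathcal B$, it rejects with probability at least $2/3$.

For single spectra we write $n^*(\alpha,\beta)$.

Testing a unitarily invariant property [MdW16, OW15] is a problem of this form, and it is at least as hard as each pair it contains. This makes $n^*(\alpha,\beta)$ the basic quantity of the subject.

### 1.1 Classical hypothesis testing

If the eigenvector belonging to each eigenvalue is known, the problem is classical and has a well-known answer.

**Fact 1.2.** Distinguishing probability distributions $\alpha$ and $\beta$ takes $\Theta\big(1/\sum_i(\sqrt{\alpha_i}-\sqrt{\beta_i})^2\big)$ samples.

Hiding the labels can make the problem much harder, because distributions with similar power sums then produce similar samples [Val08]. Hiding the eigenbasis makes it harder still. An analogue of Fact 1.2 must therefore behave like Hellinger distance where eigenvalues are isolated, like a comparison of power sums where they are crowded, and correctly everywhere in between.

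### 1.2 Related work

Building on Childs, Harrow, and Wocjan [CHW07], O'Donnell and Wright treated two families of pairs.

**Theorem 1.3** ([OW15]). For even $d$, distinguishing $(\frac1d,\dots,\frac1d)$ from $(\frac{1+2\epsilon}d,\frac{1-2\epsilon}d,\dots)$ takes $\Theta(d/\epsilon^2)$ copies. For $1\le j\le r$, distinguishing the uniform spectra of ranks $r$ and $r+j$ takes between $r^{2-o(1)}/j$ and $O(r^2/j)$ copies.

These lower bounds, and the related ones in [AISW20], use exact formulas that are available when one spectrum is uniform.

Much more is now known about worst-case estimation. Pelecanos, Spilecki, Tang, and Wright [PSTW26] estimated the spectrum to constant accuracy with $o(d^2)$ copies, and Fanizza, O'Donnell, and Wadhwa [FOW26] proved nearly quadratic lower bounds. Wang [Wan26] and Bakshi, Singh, and Tan [BST26] then determined the optimal rate. The lower bounds of [FOW26, Wan26] use specially designed random ensembles. Fixed pairs with matching power sums were studied numerically in [PTTW26], and [FOW26] notes that it was unclear how to prove them hard to distinguish.

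### 1.3 Our results

Write $z=x+\mathrm iy$ and $dA=dx\,dy$. For a list $\gamma$ of nonnegative numbers, let
$$P_\gamma(z)=\prod_i(z-\gamma_i),\qquad S_\gamma(z)=\sum_{i:\gamma_i>0}\frac{\gamma_i}{|z-\gamma_i|^2}.$$

**Definition 1.4.** Let $\phi$ be the branch of $\log(P_\beta/P_\alpha)$ on the upper half-plane that vanishes at infinity. Put $\theta=\operatorname{Im}\phi$ and $S=S_\alpha+S_\beta$, and define
$$\Omega_m=\{z:y>0,\ S(z)\le m\},\qquad D_m=\int_{\Omega_m}\frac{\theta^2}{y^2}\,dA,\qquad m^*(\alpha,\beta)=\inf\{m:D_m\ge1\}.$$

Our main result is the following.

**Theorem 1.5.** There are absolute constants $c,C>0$ such that, for every $d$ and all spectra $\alpha\neq\beta$,
$$c\,m^*(\alpha,\beta)\le n^*(\alpha,\beta)\le C\,m^*(\alpha,\beta).$$

Informally, $m$ copies reveal the characteristic polynomial of $\rho$ on $\Omega_m$, and no closer to the eigenvalues than that. Regions of this shape appear in Biane's description of free convolution with a semicircle [Bia97].

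Our second result concerns arbitrary testing problems whose eigenvalues are confined to an interval. Given $x_0\in[0,1]$, put
$$\Delta_k(\alpha,\beta)=\sum_i(\alpha_i-x_0)^k-\sum_i(\beta_i-x_0)^k.$$

**Theorem 1.6.** Suppose that every eigenvalue of every spectrum in $\mathcal A\cup\mathcal B$ lies in $[x_0-\tau,x_0+\tau]$, where $0<\tau\le1$. Let
$$\bar m=\sup_{\alpha\in\mathcal A,\ \beta\in\mathcal B}\ \inf_{k\ge2}|\Delta_k(\alpha,\beta)|^{-2/k}.$$
Then $\min\{n^*(\mathcal A,\mathcal B),\tau^{-2}\}=\Theta(\min\{\bar m,\tau^{-2}\})$, with absolute constants.

In particular, a problem about states with eigenvalues $O(1/d)$ can be solved with $o(d^2)$ copies if and only if $\bar m=o(d^2)$. Its complexity is then $\Theta(\bar m)$, and a single pair of spectra certifies this.

Both lower bounds in Theorem 1.3 follow by substitution. For the first, take $x_0=1/d$ and $\tau=2\epsilon/d$, which gives $\bar m=d/(4\epsilon^2)$. For the second, take $x_0=0$ and $\tau=1/r$. Then $|\Delta_k|\le kj/r^k$, which gives $\Omega(r^2/j)$.

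Finally, we evaluate the formula on a pair that lies outside the range of Theorem 1.6. Let $T_d$ be the Chebyshev polynomial.

**Theorem 1.7.** Let $\alpha$ and $\beta$ consist of the numbers $(2+t)/(2d)$, where $t$ runs over the roots of $T_d-\frac12$ and of $T_d+\frac12$ respectively. Their first $d-1$ power sums agree, and $n^*(\alpha,\beta)=\Theta(d^3/\log d)$ as $d\to\infty$.

### 1.4 Overview of our techniques

Our tester applies a linear functional to the unbiased estimator of $\det(z-\rho)$. Each principal minor uses any given row at most once, and this keeps the variance small on $\Omega_m$.

For the lower bound we study the acceptance probability $F$ of an arbitrary test. Decompositions of variance into matrix derivatives are normally used to bound variances from above [GB10, BST26]. We use one in the opposite direction, to bound all divided differences of the partial derivatives $\partial_iF$. By interpolating at random sets of eigenvalues, we show that these derivatives are essentially the values of one small holomorphic function on $\{S>m\}$. The local interpolants are glued by the standard $\bar\partial$ method [Hör67].

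It then remains to move $\alpha$ to $\beta$ through *real* eigenvalues, along a path that such holomorphic functions barely notice. The straight path fails, since it destroys cancellations between power sums. The relevant geometry goes back to Arnold, Givental, and Kostov [Arn86, Giv87, Kos89]; see [PR23, Appendix B]. We need an estimate that is uniform in the degree and works at many scales at once. We obtain it by cutting the spectrum into independent runs, making a small correction within each run, and finishing with the variation-diminishing property of a totally positive kernel [Kar68].

## 2 Preliminaries

### 2.1 Notation

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants, which may change from line to line. A *list* is any $\gamma\in[0,\infty)^d$. For a set $T$ of indices, let $\gamma_T=\prod_{i\in T}\gamma_i$ and $P_T(z)=\prod_{i\in T}(z-\gamma_i)$.

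The function $S_\gamma(x+\mathrm iy)$ decreases with $|y|$. For real $t$ we have $|z-\gamma_i|^2\le2|z-t|^2+2|t-\gamma_i|^2$, and so
$$S_\gamma(t+\mathrm i|z-t|)\le2S_\gamma(z).\tag{1}$$

For $a,b\in\mathbb R^d$, define
$$\xi_{a,b}(t)=\#\{i:b_i>t\}-\#\{i:a_i>t\},\qquad\text{so that}\qquad\langle\xi_{a,b},g\rangle=\sum_i\int_{a_i}^{b_i}g.$$
Then $\theta(z)=\int y\,\xi_{\alpha,\beta}(t)|z-t|^{-2}dt$, so $\theta$ has boundary values $\pi\xi_{\alpha,\beta}$. Hence $m^*<\infty$. Also $m^*\gtrsim1$, because $|\theta/y|\le2/(|z|-1)^2$ for $|z|>1$, while $|z|\ge\sqrt{2/m}-1$ on $\Omega_m$.

### 2.2 Weak Schur sampling

An optimal test may be assumed to perform weak Schur sampling and then accept the outcome $\lambda$ with some probability $O(\lambda)$ [CHW07, MdW16]. On $k$ copies, the outcome $\lambda\vdash k$ has probability $\dim(\lambda)s_\lambda(\alpha)$.

We use a Poisson number of copies with mean $n$. A list $\gamma$, with $\rho=\operatorname{diag}\gamma$, then gives the state $\bigoplus_ke^{-n\operatorname{tr}\rho}\frac{n^k}{k!}\rho^{\otimes k}$. We write $\mathbf E_\gamma$ for expectation in this state. The acceptance probability is
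$$F(\gamma)=e^{-n\sum_i\gamma_i}\sum_\lambda O(\lambda)\frac{n^{|\lambda|}}{|\lambda|!}\dim(\lambda)s_\lambda(\gamma)\in[0,1].$$
This is defined for lists of any length, is symmetric, and is unchanged by appending zeros. Applied to eigenvalues, it is an entire function of a complex matrix.

A test as in Definition 1.1 with $n^*$ copies gives $|F(\alpha)-F(\beta)|\ge1/4$ for $n=10n^*$. Conversely, a Poissonized test with error $1/10$ gives a test as in Definition 1.1 with $\lceil10n\rceil$ copies.

Since $\rho$ is diagonal, $F$ is the mean of a $[0,1]$-valued function of independent $\operatorname{Poisson}(n\gamma_i)$ variables. Thus $|\partial_i\partial_jF|\le2n^2$ and, using symmetry,
$$|\partial_iF|\le n,\qquad|\partial_iF-\partial_jF|\le4n^2|\gamma_i-\gamma_j|.\tag{2}$$

### 2.3 Unbiased estimators

Each polynomial $H$ in the entries of a matrix $X$ has an unbiased estimator $\widehat H$, an operator on the copies (cf. [GB10, BOW19]). It is defined by linearity and by the generating function that sends $e^{\operatorname{tr}AX}$ to $\bigoplus_k(I+A/n)^{\otimes k}$.

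**Lemma 2.1.** Let $Z$ have independent centered complex Gaussian entries with $\mathbf E|Z_{ij}|^2=\gamma_i/n$. Then
$$\mathbf E_\gamma[\widehat H_1^\dagger\widehat H_2]=\mathbf E\big[\overline{H_1(\rho+Z)}H_2(\rho+Z)\big].$$

*Proof.* For $H_j=e^{\operatorname{tr}A_jX}$, both sides equal $\exp\operatorname{tr}\big((A_1^\dagger+A_2+A_1^\dagger A_2/n)\rho\big)$. Compare coefficients. ∎

Let $\widehat P(z)$ be the estimator of $\det(z-X)$. Its coefficients are central elements of the symmetric group algebra, so they are functions of $\lambda$. In terms of shifted Schur functions [OO98],
$$\widehat P(z)=\sum_{k=0}^d(-n)^{-k}s^*_{(1^k)}(\lambda)z^{d-k}.$$

**Corollary 2.2.** For a linear functional $\mathcal L$ on polynomials, $\mathcal L(\widehat P)$ has mean $\mathcal L(P_\gamma)$ and variance
$$\sum_{T\ne\emptyset}|T|!\,\gamma_Tn^{-|T|}\,|\mathcal L(P_\gamma/P_T)|^2.$$
In particular,
$$\mathbf E_\gamma|\widehat P(z)/P_\gamma(z)-1|^2\le\sum_{k\ge1}(S_\gamma(z)/n)^k.\tag{3}$$

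*Proof.* We have $\det(z-\rho-Z)=\sum_T(-1)^{|T|}\det(Z_T)P_\gamma/P_T$. The principal minors $\det Z_T$ are orthogonal and have second moments $|T|!\gamma_Tn^{-|T|}$. ∎

Apart from (2), the next lemma is all the lower bound will need to know about the derivatives of $F$.

**Lemma 2.3.** Let $\gamma$ have distinct positive entries. Put $f_i=\partial_iF(\gamma)$, and let $f[T]=\sum_{i\in T}f_i/P_T'(\gamma_i)$ be the divided difference. Then
$$\sum_{T\neq\emptyset}(|T|-1)!\,\gamma_Tn^{-|T|}f[T]^2\le1.$$

*Proof.* Fix a directed cycle with vertex set $T$, allowing a loop when $|T|=1$. Add variables to $\rho$ in the positions given by its edges, and let $s$ be their product. The characteristic polynomial becomes $(P_T-s)P_\gamma/P_T$. For $i\in T$, the root $\gamma_i$ therefore moves by $s/P_T'(\gamma_i)+O(s^2)$. So the coefficient of $s$ in $F$ is $f[T]$.

Next, $F(\rho+A\rho/n)=\mathbf E_\gamma[O\widehat H]$ for $H=e^{\operatorname{tr}A(X-\rho)}$. Let $H_0$ be the product of the entries of $X-\rho$ along the reversed cycle. Comparing coefficients gives $\mathbf E_\gamma[O\widehat H_0]=\gamma_Tn^{-|T|}f[T]$.

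By Lemma 2.1, the operators $\widehat H_0$ for different cycles are orthogonal, with squared norms $\gamma_Tn^{-|T|}$. There are $(|T|-1)!$ cycles on $T$, and $\mathbf E_\gamma[O^2]\le1$. The lemma now follows from Bessel's inequality. ∎

### 2.4 An embedding inequality

**Lemma 2.4.** For every list $\gamma$, every $m>0$, and all $A_i\ge0$,
$$\int_{S_\gamma\le m}\Big(\sum_i\frac{\gamma_iA_i}{|z-\gamma_i|^2}\Big)^2dA\lesssim m\sum_i\gamma_iA_i^2.$$
Dually, $\sum_i\gamma_i\big(\int h\,|z-\gamma_i|^{-2}dA\big)^2\lesssim m\|h\|_2^2$ for $h\ge0$ supported on $\{S_\gamma\le m\}$.

*Proof.* Discard zero entries, and define $s_i>0$ by $S_\gamma(\gamma_i+\mathrm is_i)=2m$. Let $S_\gamma(z)\le m$. By (1), $|z-\gamma_i|\ge s_i$.

If an interval of length $s$ contains some $\gamma_i$ with $s_i\le s$, then the entries in that interval sum to at most $4ms^2$. Hence, for $s\le|y|$,
$$\sum_{i:s_i\le s}\frac{\gamma_i}{|z-\gamma_i|^2}\lesssim\frac{ms}{|y|}.$$
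Sum over dyadic $s\le |y|$, and use $S_\gamma(z)\le m$ for the indices with $s_i>|y|$. This gives $\sum_i\gamma_is_i^{-1/2}|z-\gamma_i|^{-2}\lesssim m|y|^{-1/2}$. By Cauchy–Schwarz, the integral in the lemma is at most
$$Cm\sum_i\gamma_iA_i^2s_i^{1/2}\int_{|z-\gamma_i|\ge s_i}\frac{dA}{|y|^{1/2}|z-\gamma_i|^2}\lesssim m\sum_i\gamma_iA_i^2.\qquad∎$$

### 2.5 Facts from classical analysis

We use three standard results.

- **Koebe's theorems** [Pom92, §1.3]. Let $\Phi$ be conformal on a simply connected domain $U\ne\mathbb C$, and let $s=\operatorname{dist}(u,\partial U)$. Then $\operatorname{dist}(\Phi(u),\partial\Phi(U))\asymp s|\Phi'(u)|$, and $|\Phi'|\asymp|\Phi'(u)|$ within distance $s/2$ of $u$.
- **The two-constants theorem** [Ran95, §4.3]. Let $f$ be holomorphic with $|f|\le1$ on a domain, and suppose $|f|\le s\le1$ on a part of its boundary. Then $|f(u)|\le s^\varpi$, where $\varpi$ is the harmonic measure of that part seen from $u$.
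- **Cartan's minimum modulus theorem** [Lev80, Ch. I, Theorem 11]. Let $Z$ be holomorphic with $|Z|\le V$ on $|u-u_1|\le11\delta$, and let $|Z(u_1)|=1$. Then $|Z|\ge V^{-7}$ on $|u-u_1|\le2\delta$, outside discs whose radii sum to at most $0.4\delta$.

We also need variation diminishing [Kar68], for which we include the short proof. Say that $f$ has the alternating *sign pattern* $(o_1,\dots,o_k)$ if $\mathbb R$ splits into $k$ consecutive intervals such that, on the $j$th, $o_jf\ge0$ almost everywhere and $f$ is not almost everywhere zero.

**Lemma 2.5.** Suppose that $f(t)=O(e^{|t|/2})$ has sign pattern $(o_1,\dots,o_k)$, and let $h=\operatorname{sech}*f$. There are no $t_1<\dots<t_k$ with $o_jh(t_j)\le0$ for all $j$. Consequently $h\not\equiv0$, and its sign pattern is a subsequence of that of $f$.

*Proof.* Write $f=\sum_lo_lf_l$, with $f_l\ge0$ supported on the $l$th interval. Since $\operatorname{sech}(t-s)=2e^{t+s}/(e^{2t}+e^{2s})$, Cauchy's determinant formula shows that every minor of $B=\big((\operatorname{sech}*f_l)(t_j)\big)_{jl}$ is positive. Thus $(B^{-1})_{lj}$ has sign $o_lo_j$. It follows that $1=\sum_j|(B^{-1})_{lj}|\,o_jh(t_j)$, so some $o_jh(t_j)$ is positive. ∎

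## 3 The upper bound

**Characteristic Polynomial Tester.** Given a Poisson number of copies and a linear functional $\mathcal L$:

1. Perform weak Schur sampling and form $\widehat P$.
2. Accept if $\mathcal L(\widehat P)$ is closer to $\mathcal L(P_\alpha)$ than to $\mathcal L(P_\beta)$.

**Theorem 3.1.** If $D_m\ge1$, then for a suitable $\mathcal L$ and some $n=O(m)$, this tester errs with probability at most $1/10$.

*Proof.* Assume $n\ge4m$. By Chebyshev's inequality, it suffices to make both standard deviations $O(\sqrt{m/n})$ times the gap between the means. Put $\psi=P_\beta/P_\alpha$.

**Case 1: $|\psi(z)-1|\ge1/2$ for some $z\in\Omega_m$.** Take $\mathcal L(p)=p(z)/P_\alpha(z)$. The gap is at least $\max\{1,|\psi(z)|\}/3$, and (3) bounds the deviations.

**Case 2: $|\psi-1|<1/2$ on $\Omega_m$.** The set $\Omega_m$ contains the upward ray from each of its points, so on it $\theta$ is the principal argument of $\psi$. Hence $|\operatorname{Im}\psi|\ge|\theta|/3$. Let $h$ be the restriction of $(\operatorname{Im}\psi)/y$ to a compact subset of $\Omega_m$ large enough that $\|h\|_2\ge1/4$. For real polynomials $p$, set
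$$\mathcal L(p)=\int h\,\frac{\operatorname{Im}(p/P_\alpha)}y\,dA.$$
The two means are $0$ and $\|h\|_2^2$.

Let $\gamma\in\{\alpha,\beta\}$. Subadditivity of $|\sin|$ gives $|\operatorname{Im}(1/P_T)|\le|P_T|^{-1}\sum_{i\in T}y/|z-\gamma_i|$. Therefore
$$|\mathcal L(P_\gamma/P_T)|\le\int\frac{h^2+2|h|\sum_{i\in T}|z-\gamma_i|^{-1}}{|P_T|}\,dA.$$
Define vectors $b(z),\tilde b(z)$ by $b_i=\sqrt{\gamma_i/n}\,/|z-\gamma_i|$ and $\tilde b_i=b_i/|z-\gamma_i|$. On $\Omega_m$ we have $\|b\|^2\le m/n$. The square root of the contribution of $|T|=k$ to the variance is at most
$$\Big\|\int h^2b^{\otimes k}\Big\|+2k\Big\|\int|h|\,\tilde b\otimes b^{\otimes(k-1)}\Big\|\le\Big(\frac mn\Big)^{k/2}\|h\|_2^2+2k\Big(\frac mn\Big)^{(k-1)/2}\Big\|\int|h|\tilde b\Big\|.$$
For the second term we expanded the squared norm as a double integral of nonnegative inner products. By Lemma 2.4, $\|\int|h|\tilde b\|\lesssim\sqrt{m/n}\,\|h\|_2$. Summing over $k$, the standard deviation is $O(\sqrt{m/n})\|h\|_2^2$. ∎

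## 4 The lower bound: overview

The lower bound in Theorem 1.5 follows from the next statement.

**Theorem 4.1.** There is an absolute constant $c>0$ such that, if $D_{m_0}\le1$ and $n\le cm_0$, then $|F(\alpha)-F(\beta)|<1/4$ for every test.

The proof uses a large absolute constant $L$, fixed in Section 5.3, and a small absolute constant $\delta$, fixed in Section 6.1. In the estimates used to fix them, the implied constants do not depend on them. A small constant $\varepsilon$ is chosen afterwards, and no implied constant depends on $\varepsilon$.

### 4.1 Choosing a scale

Let $Q$ be a sufficiently large multiple of $(L/\delta)^2$. Put $J=\lceil\varepsilon^{-2}\rceil$ and $m_j=m_0Q^{-j}$. Append the entries $1/m_1,\dots,1/m_J$ to both $\alpha$ and $\beta$, keeping the names $\alpha,\beta,d$. By (2), this changes each acceptance probability by at most $2n/m_J$. It preserves $\theta$ and increases $S$, so we still have $D_{m_0}\le1$.

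By the pigeonhole principle, some $m\in\{m_1,\dots,m_J\}$ satisfies
$$\int_{y>0,\ m<S\le Qm}\theta^2y^{-2}\,dA\le\varepsilon^2.\tag{4}$$
Fix this $m$ and let $K=\{z\in\mathbb C:S(z)>m\}$. For real $x$, define
$$\ell(x)=\operatorname{dist}(x,\mathbb C\setminus K),\qquad r(x)=\ell(x)+\sqrt{\frac{|x|}m+\frac1{m^2}},\qquad N(x)=\frac{m\,r(x)^2}{|x|+r(x)}.$$
The function $r$ is $\frac32$-Lipschitz, and $N\ge\frac12$. Write $\ell_*=\ell(0)$ and $N_*=m\ell_*$. Both lists contain $1/m$, so $N_*\ge0.4$. Thus $K$ contains all entries, including zeros. Moreover $r(0)\asymp\ell_*$ and $N(0)\asymp N_*$.

The set $K$ is bounded, and by the maximum principle each of its components contains an entry. Each component is symmetric about the real axis and retracts vertically onto an interval. It is therefore the image of the strip $|\operatorname{Im}u|<L$ under a conformal map that is real and increasing on the real axis. We take one strip for each component and call all these maps $\Phi$.

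Let $\mathbb L$ be the disjoint union of the real axes of these strips, and let $\mathbb S$ be the disjoint union of the substrips $|\operatorname{Im}u|<2$.

**Lemma 4.2.** Let $t\in\mathbb L$ and $x=\Phi(t)$, and write $\ell=\ell(x)$, $r=r(x)$.

1. We have $m\le S(x+\mathrm i\ell)\le2m$ and $S(x+\mathrm ir)\asymp m$.
2. For $|u-t|\le L/2$ we have $|\Phi'(u)|\asymp\ell/L$. For $0<s\le2$ we have $\operatorname{Im}\Phi(t+\mathrm is)\asymp s\ell/L$.
3. The logarithms of $\ell,r,N$ are $O(1/L)$-Lipschitz functions of $t$.

*Proof.* The point $x+\mathrm i\ell$ lies in $\overline K$, and (1) gives the upper bounds in part 1. If $\ell\ge r/100$, the lower bound at $x+\mathrm ir$ follows from the one at $x+\mathrm i\ell$. Suppose instead that $\ell<r/100$.

If $|x|\le100/m$, the entry $1/m$ contributes $\Omega(m)$. If $|x|>100/m$, then $r\le|x|/2$ and $r^2\lesssim|x|/m$, so any entry within $r$ of $x$ contributes $\Omega(m)$. If there is no such entry, then $S(x+\mathrm ir)\ge S(x)/2>m/2$.

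Part 2 follows from Koebe's theorems, applied to the strip and to the disc of radius $s$ about $t+\mathrm is$. Part 3 follows from part 2. ∎

### 4.2 The hypothesis in the new coordinates

Put $a=\Phi^{-1}(\alpha)$, $b=\Phi^{-1}(\beta)$, $\varphi=\phi\circ\Phi$, and $\vartheta=\operatorname{Im}\varphi$. The derivative $\varphi'$ extends meromorphically to $\mathbb S$. Each $b_i$ contributes residue $1$ and each $a_i$ contributes residue $-1$. Let
$$\mu(t)=\sup_{|s|\le1}|\varphi'(t+\mathrm is)|.$$

**Lemma 4.3.** Each line of $\mathbb L$ contains equally many $a_i$ and $b_i$. There is a positive function $\eta$ on $\mathbb L$ such that:

- $\log\eta$ is $\frac1{10}$-Lipschitz and $\int_{\mathbb L}\eta^2\lesssim\varepsilon^2$, so that also $\sup\eta\lesssim\varepsilon$;
- $|\vartheta|+|\varphi'|\le\eta(t)$ at $t+\mathrm is$, whenever $\delta\le s\le1$;
- $\mu(t)\le\eta(t)$ for all sufficiently large $|t|$.

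*Proof.* Just inside each real endpoint of a component we have $m<S<Qm$. Finiteness of (4) forces $\xi_{\alpha,\beta}=0$ there, which proves the first assertion.

Let $z=\Phi(t+\mathrm is)$ with $\delta/2\le s\le2$, and let $x=\Phi(t)$. Lemma 4.2 gives $|z-x'|\gtrsim(\delta/L)|x+\mathrm i\ell(x)-x'|$ for every real $x'$. Hence $m<S(z)\le Qm$. Also $|\Phi'|\gtrsim\operatorname{Im}\Phi$ at $t+\mathrm is$. So (4) implies
$$\int_{\delta/2\le\operatorname{Im}u\le2}\vartheta^2\,dA\lesssim\varepsilon^2.$$
Let $\eta_0(t)=\sup_{\delta\le s\le1}(|\vartheta|+|\varphi'|)(t+\mathrm is)$. Since $\vartheta$ is harmonic and $|\nabla\vartheta|=|\varphi'|$, interior estimates give $\sum_k\sup_{[k,k+1]}\eta_0^2\lesssim\varepsilon^2$.

For large $|t|$, $\mu(t)$ is at most a fixed multiple of the integrable, slowly varying function $\Phi'(t)$. We may therefore replace $\eta_0$ by $\max\{\eta_0,\mu\}$ sufficiently far out and keep the last bound. Now take $\eta(t)=\sup_s\eta_0(s)e^{-|s-t|/10}$, plus a tiny multiple of $e^{-|t|/10}$. ∎

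For holomorphic $g$, write $g^*(t)=\sup_{|u-t|\le2\delta}|g(u)|$.

**Lemma 4.4.** Let $t_0<t_1$ lie on one line, with $(\eta+\mu)(t_j)<1$ for $j=0,1$. Then $\xi_{a,b}$ vanishes near $t_0$ and $t_1$. If $g$ is holomorphic and real on the real axis, then
$$\Big|\int_{t_0}^{t_1}\xi_{a,b}\,g\Big|\lesssim\int_{t_0}^{t_1}\eta g^*+\sum_{j=0,1}(\eta+\mu)(t_j)\,g^*(t_j).$$

*Proof.* On the segment from $t_j$ to $t_j+\mathrm i\delta$ we have $|\vartheta|\le(\eta+\mu)(t_j)<1$. The boundary value of $\vartheta$ is $\pi\xi_{a,b}$, so this integer is zero near $t_j$.

Let $H$ be a real antiderivative of $g$. Let $\Gamma^+$ be the rectangular path from $t_1$ to $t_0$ at height $\delta$. The residue theorem and reflection give
$$\pi\int_{t_0}^{t_1}\xi_{a,b}\,g=\operatorname{Im}\int_{\Gamma^+}H\,d\varphi=\int_{\Gamma^+}\big(\operatorname{Im}H\,d\operatorname{Re}\varphi-\vartheta\,d\operatorname{Re}H\big).$$
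The last step is an integration by parts. Finally, $|\operatorname{Im}H(t+\mathrm is)|\le\delta g^*(t)$ for $0\le s\le\delta$. ∎

Let $\mathcal H$ be the space of holomorphic functions in $L^2(\mathbb S)$ that are real on $\mathbb L$. Write $\|\cdot\|$ for its norm and $\|\cdot\|_*$ for the dual norm. Sending $t_0\to-\infty$ and $t_1\to\infty$ on each line gives
$$\|\xi_{a,b}\|_*\lesssim\varepsilon.\tag{5}$$

### 4.3 The two main steps

Index $a$ and $b$ so that $a_i$ and $b_i$ lie on the same line. A *configuration* is a tuple $w$ with $w_i$ on the line of $b_i$ and $\Phi(w_i)\ge0$.

There may be arbitrarily many entries near zero, and they need separate treatment. For this purpose we introduce one more entry $\gamma_0$ and a weight $\chi$:
$$\gamma_0=\frac{\ell_*}{8(1+N_*)^3}\asymp\frac1{mN_*^2},\qquad\chi(t)=\frac{\Phi'(t)}{\ell_*N_*}\Big(1-\frac{2|\Phi(t)|}{\ell_*}\Big)_+.$$
Define $\bar F(w)=F(\gamma_0,\Phi(w_1),\dots,\Phi(w_d))$.

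The first step describes the gradient of $\bar F$.

**Theorem 4.5.** There is an absolute constant $\varepsilon_1\in(0,1)$ such that the following holds when $\varepsilon$ and $n/m$ are small enough. For each configuration $w$ with $\|\xi_{w,b}\|_*\le\varepsilon_1$, some $g\in\mathcal H$ satisfies
$$\|g\|\le\nu,\qquad|\partial_i\bar F(w)-g(w_i)|\le\nu\chi(w_i)\quad\text{for all }i,$$
where $\nu=C\sqrt{n/m}$.

The second step integrates this estimate.

**Theorem 4.6.** If $\varepsilon$ is small enough and the conclusion of Theorem 4.5 holds with $\nu\le1$, then $|\bar F(a)-\bar F(b)|\lesssim\varepsilon+\nu$.

## 5 Proof of Theorem 4.5

Let $\gamma=(\gamma_0,\Phi(w_1),\dots,\Phi(w_d))$.

### 5.1 Comparing $S_\gamma$ with $S$

We first show that
$$S_\gamma(x+\mathrm ir(x))\asymp m\qquad\text{for all real }x\in K.\tag{6}$$
Put $r=r(x)$, $\zeta=x+\mathrm ir$, and
$$H(z)=\frac z{(z-\zeta)(z-\bar\zeta)}=\frac1{2\mathrm ir}\Big(\frac\zeta{z-\zeta}-\frac{\bar\zeta}{z-\bar\zeta}\Big).$$
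Each point of $\Phi(\mathbb S)$ lies within $C\ell(x')/L$ of some real $x'$, and $\ell(x')\le r+|x-x'|$. For large $L$, the set $\Phi(\mathbb S)$ therefore stays at distance at least $r/2$ from $\zeta$ and $\bar\zeta$. Hence $\|(H\circ\Phi)'\|\lesssim|\zeta|/r^2\lesssim m$, and
$$|S_{\Phi(w)}(\zeta)-S_\beta(\zeta)|=|\langle\xi_{w,b},(H\circ\Phi)'\rangle|\lesssim\varepsilon_1m.$$
By (5), the same bound holds with $a$ in place of $w$. We know that $S_\alpha(\zeta)+S_\beta(\zeta)\asymp m$, and $\gamma_0$ contributes $O(m)$. So (6) holds if $\varepsilon_1$ is small enough.

We may assume that the entries of $\gamma$ are distinct and positive. Indeed, small perturbations of $w$ preserve (6), and the conclusion of the theorem passes to limits by a normal families argument.

### 5.2 Interpolating at random entries

In the notation of Lemma 2.3, define $A_i\ge0$ by
$$A_i^2=\sum_{T\not\ni i}|T|!\,\gamma_T(2n)^{-|T|}f[T\cup\{i\}]^2.$$
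Since $k2^{1-k}\le1$, that lemma gives $\sum_i\gamma_iA_i^2\le n$. For real $x\in K$, set
$$\pi_i(x)=\frac{\gamma_i}{m|x+\mathrm ir(x)-\gamma_i|^2},\qquad E(x)=\sum_i\pi_i(x)A_i.$$
Then $\sum_i\pi_i\asymp1$ by (6), and $\pi_i\le1/N$.

Let $k$ run over the integer points of $\mathbb L$. Put $x_k=\Phi(k)$, and write $\ell_k,r_k,N_k,E_k$ for the values at $x_k$. On the region $r(x)\le y\le2r(x)$ we have $S_\gamma\lesssim m$, so Lemma 2.4 gives $\int_{K\cap\mathbb R}rE^2\,dx\lesssim n/m$. The interval $[x_k,x_{k+1}]$ has length $\asymp\ell_k/L$, and each $\pi_i$ changes by a bounded factor on it. Thus
$$\sum_k\ell_k^2E_k^2\lesssim Ln/m.\tag{7}$$

Let $I_T$ be the polynomial of degree less than $|T|$ with $I_T(\gamma_i)=f_i$ for $i\in T$. Given probabilities $p_i$, let $\mathbf T$ contain each $i$ independently with probability $p_i$, and put $G_p=\mathbf E\,I_{\mathbf T}$.

**Lemma 5.1.** Let $s>0$, and suppose that $p_j\asymp s\pi_j(x)$ for all $j$. If $n/m$ is small enough, then
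$$|\partial_{p_i}G_p(z)|\lesssim e^{-cs}A_i\qquad\text{for }|z-x|\le r(x).$$

*Proof.* Newton's formula gives $\partial_{p_i}G_p=\mathbf E\big[P_{\mathbf T}\,f[\mathbf T\cup\{i\}]\big]$, where $\mathbf T$ is now drawn from the indices other than $i$. We have $\Pr[\mathbf T=T]\le\prod_{j\in T}p_j$ and $2p_j|z-\gamma_j|^2\le Cs\gamma_j/m$. By Cauchy–Schwarz,
$$|\partial_{p_i}G_p(z)|^2\le\mathbf E[2^{-|\mathbf T|}]\cdot\sum_{T\not\ni i}(Cs/m)^{|T|}\gamma_T\,f[T\cup\{i\}]^2.$$
The first factor is $\prod_{j\ne i}(1-p_j/2)\lesssim e^{-cs}$. Using $X^k\le k!\,e^X$, the second is at most $e^{2Csn/m}A_i^2$. ∎

Call $i$ *heavy* if $\gamma_i\ge\ell_*/4$, and *light* otherwise. Let $T_k$ consist of the heavy $i$ such that $w_i$ lies on the line of $k$ and $|w_i-k|\le\sqrt L+1$.

For $i\in T_k$ and large $L$, we have $|\gamma_i-x_k|\le r_k/3$. Also $r_k\le r(0)+\frac32|x_k|$ and $r(0)\lesssim\gamma_i$. Together these give $|x_k|+r_k\lesssim\gamma_i$. Thus $\pi_i(x_k)\asymp1/N_k$, and consequently $|T_k|\lesssim N_k$.

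Let $G_k=G_p$, where $p_i=1$ for $i\in T_k$ and $p_i=N_k\pi_i(x_k)$ otherwise. Then $G_k(\gamma_i)=f_i$ for $i\in T_k$. On the disc $|z-x_k|\le r_k$ we have
$$|G_k|\lesssim E_k,\qquad|G_{k+1}-G_k|\lesssim e^{-cN_k}E_k.\tag{8}$$
For the first bound, integrate Lemma 5.1 along the segment from $0$ to $p$. For the second, integrate it along the segment between the two probability vectors.

Finally, $G_p$ is affine in $p_i$, and it interpolates $f_i$ when $p_i=1$. So every $\gamma_i$ in this disc satisfies
$$|f_i-G_k(\gamma_i)|\lesssim e^{-cN_k}A_i\le e^{-cN_k}\sqrt{n/\gamma_i}.\tag{9}$$

### 5.3 Gluing the interpolants

Work on one strip, and let $h_k=(G_k\circ\Phi)\Phi'$. By (8) and Lemma 4.2, on a disc $|u-k|\le cL$ we have
$$|h_k|\lesssim\ell_kE_k,\qquad|h_{k+1}-h_k|\lesssim e^{-cN_k}\ell_kE_k.$$
Let $B(u)=\prod_i\tanh\big(\pi(u-w_i)/8\big)$, with the product over the heavy indices on this line. Then $|B|\le1$ on the strip. We claim that, for large $L$,
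$$|(h_{k+1}-h_k)/B|\lesssim e^{-cN_k/2}\ell_kE_k\qquad\text{when }k\le\operatorname{Re}u\le k+1,\ |\operatorname{Im}u|<2.\tag{10}$$

The numerator vanishes at each heavy $w_i$ within $\sqrt L$ of $k$. By the maximum principle on the large disc, dividing out these zeros gains a factor $O(1/L)$ for each. Replacing $u-w_i$ by the corresponding factor of $B$ loses only $O(\sqrt L)$. So these factors do not increase the bound.

A unit interval at distance $j$ from $k$ contains $O(N_ke^{Cj/L})$ heavy points. The remaining factors of $1/B$ therefore contribute at most
$$\exp\Big(CN_k\sum_{j\ge\sqrt L-2}e^{Cj/L-\pi j/4}\Big).$$
We now fix $L$ large enough that this is at most $e^{cN_k/2}$. This proves (10).

Define $h(u)=(k+1-\operatorname{Re}u)h_k(u)+(\operatorname{Re}u-k)h_{k+1}(u)$ for $k\le\operatorname{Re}u\le k+1$. Then $\bar\partial h=(h_{k+1}-h_k)/2$. Put
$$U(u)=\frac1\pi\int_{|\operatorname{Im}u'|<2}\frac{e^{-(u-u')^2}}{u-u'}\cdot\frac{\bar\partial h(u')}{B(u')}\,dA(u'),\qquad g=h-BU.$$
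Since $\bar\partial U=\bar\partial h/B$, the function $g$ is holomorphic. By symmetry it is real on the real axis. From (10),
$$|U(u)|\lesssim\sum_ke^{-|\operatorname{Re}u-k|}e^{-cN_k/2}\ell_kE_k.\tag{11}$$
Doing this on every strip and using (7), we obtain $\|g\|\lesssim\sqrt{n/m}$. For heavy $i$ we have $g(w_i)=h(w_i)=f_i\Phi'(w_i)=\partial_i\bar F(w)$ exactly.

### 5.4 The light entries

Let $i\ge1$ be light, so that $\Phi'(w_i)\asymp\ell_*$ and $\chi(w_i)\asymp1/N_*$. By (7), (11), and the slow variation of $N$, we have $|U(w_i)|\lesssim\sqrt{n/m}/N_*$. It remains to show, for $|k-w_i|\le1$, that
$$|f_i-G_k(\gamma_i)|\lesssim\frac{\sqrt{n/m}}{\ell_*N_*}.\tag{12}$$
Here $N_k\asymp N_*$, and the disc $|z-x_k|\le r_k$ contains the $\ell_*/4$-neighborhood of $[0,\ell_*/4]$.

For any light entry that is at least $\gamma_0$, including $\gamma_0$ itself, (9) gives the bound $Ce^{-cN_*}N_*^2\sqrt{n/m}/\ell_*$. This implies (12).

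If $\gamma_i<\gamma_0$, compare with the index $0$. By (2), (8), and Cauchy's estimate for $G_k'$, the additional error is at most $4n^2\gamma_0+C\gamma_0E_k/\ell_*$. Since $E_k\lesssim\sqrt{n/m}/\ell_*$, this is also within the bound (12). Theorem 4.5 is proved. ∎

## 6 Proof of Theorem 4.6

### 6.1 Cutting the lines into runs

By Lemma 4.4, cutting at $t$ inflates the local discrepancy by the factor $M(t)=1+\mu(t)/\eta(t)$. We will cut where this factor is locally small. Let $q$ be a large absolute integer, specified below, and put
$$\widetilde M(t)=\min\Big\{\eta(t)^{-1/q},\ \inf_sM(s)e^{|s-t|}\Big\}.$$
Then $1\le\widetilde M\le M$, and $\log\widetilde M$ is $1$-Lipschitz.

Call $t$ *good* if $M(t)=\widetilde M(t)$. If $\widetilde M(t)<\eta(t)^{-1/q}$, then a point $s$ attaining the infimum is good, because $M(s)=\widetilde M(t)e^{-|s-t|}\le\widetilde M(s)$. Since $M\le2$ far out, there are good points arbitrarily far in both directions.

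On each line, choose a maximal set of good points at mutual distance at least $10$, and call them *cuts*. Then
$$\widetilde M(t)\ge\min\{\eta(t)^{-1/q},\ e^{\operatorname{dist}(t,\text{cuts})-10}\}.\tag{13}$$
A *run* is an interval $R=[t_0,t_1)$ between consecutive cuts. At a cut, $\eta+\mu=\eta\widetilde M<1$. By Lemma 4.4, we may index the points so that $a_i$ and $b_i$ lie in the same run.

Fix a run $R$. Call $g$ *admissible* if it is holomorphic with $|g|\le1$ on $(t_0-1,t_1+1)\times(-1,1)$ and is real on the real axis. Write
$$\|g\|_t^2=\sum_{a_i\in R}g(a_i)^2e^{-|a_i-t|}.$$
The next lemma says that where cutting is expensive, an admissible function is nearly determined by its values at the $a_i$.

**Lemma 6.1.** Let $\delta$ be small enough in terms of $q$. For admissible $g$ and $t\in[t_0+3,t_1-3]$,
$$|g(t)|\le\eta(t)^{-1/q}\|g\|_t+C_{q,\delta}\,\widetilde M(t)^{-q-1}.$$

*Proof.* Write $\eta=\eta(t)$, $M_0=\widetilde M(t)$, and $A=(q+1)\ln M_0$. Suppose that $|g(t)|$ exceeds both $\eta^{-1/q}\|g\|_t$ and $e^{-A}$. Since $|g|\le1$, it suffices to show that $M_0$ is bounded in terms of $\delta$. We may assume $A\ge10$. We will use $g$ to find a cheap place to cut.

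**Localizing.** Let $Y(u)$ be $g(u)e^{-A(u-t)^2}$ divided by its maximum modulus on $\overline R$. That maximum exceeds $e^{-A}$, so it is attained at some $t'$ with $|t'-t|<1$. We have $|Y(u)|\le e^{2A-A(\operatorname{Re}u-t)^2}$. In particular,
$$|Y(u)|\le e^{-A(\operatorname{Re}u-t)^2/2}\qquad\text{when }|\operatorname{Re}u-t|\ge2.$$
Since $|Y|\le1$ on $R$, the maximum principle gives $|Y(u)|\le e^{2A|\operatorname{Im}u|}$ when $|\operatorname{Re}u-t|\le2$.

Put $Z=Y^{2q}$ and $V=e^{48q\delta A}$. Then $|Z|\le V$ for $|\operatorname{Im}u|\le12\delta$. We take $\delta$ small enough that $V^{16}\le M_0^{1/2}$.

**$Z$ is small at all the points.** Our assumption gives $\sum_{a_i\in R}Y(a_i)^2\le2\eta^{2/q}$. Hence $\sum_{a_i\in R}Z(a_i)\le2^q\eta^2\le\eta$.

Let $\Gamma$ be the boundary of $\overline R\times[-2\delta,2\delta]$. On its horizontal sides, $|\varphi'(u)|\le\eta e^{|\operatorname{Re}u-t|}$. On its vertical sides, $|\varphi'|\le\eta M_0e^{2|t_j-t|}$ and $|Z|\le e^{-qA(t_j-t)^2}$. Therefore $\oint_\Gamma|Z\varphi'||du|\lesssim\eta V$. The residue theorem now gives
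$$\sum_{a_i\in R}Z(a_i)+\sum_{b_i\in R}Z(b_i)\lesssim\eta V,\tag{14}$$
and every term on the left is nonnegative.

**Finding a cheap cut.** By Cartan's theorem, there is $s$ with $|s-t'|\le\delta$ such that $|Z|\ge V^{-7}$ on the segment $s+\mathrm i[-\delta,\delta]$. Since $V^{16}\le\eta^{-1/q}$ and $\eta$ is small, each term of (14) is at most $V^{-7}/2$. Also $|Z'|\le V/\delta$ within $\delta$ of $s$. So all the $a_i,b_i$ in $R$ are at distance at least $\delta V^{-8}/2$ from $s$.

For $u$ on the segment, Cauchy's formula gives
$$Z(u)\varphi'(u)=\sum_{b_i\in R}\frac{Z(b_i)}{u-b_i}-\sum_{a_i\in R}\frac{Z(a_i)}{u-a_i}+\frac1{2\pi\mathrm i}\oint_\Gamma\frac{Z(u')\varphi'(u')}{u'-u}\,du'.$$
Hence $|\varphi'(u)|\lesssim\eta V^{16}/\delta$. At heights between $\delta$ and $1$ we already have $|\varphi'|\le\eta(s)$. It follows that
$$M_0\le e^2M(s)\lesssim M_0^{1/2}/\delta,$$
and so $M_0\lesssim\delta^{-2}$. ∎

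To keep the entries nonnegative, we damp all movement near $u_0=\Phi^{-1}(0)$. Let $\omega(u)=\tanh((u-u_0)/2)$ on the strip containing $u_0$, and let $\omega=1$ on the other strips.

**Corollary 6.2.** For suitable absolute constants $q$ and $\delta$, every admissible $g$ and every $t\in\overline R$ satisfy
$$g^*(t)\lesssim\eta(t)^{-1/20}\|\omega g\|_t+\widetilde M(t)^{-j}.$$
Here $j=q$ if $t\in[t_0+4,t_1-4]$, and $j=1$ otherwise.

*Proof.* The function $\omega g$ is admissible. By the maximum principle, $g^*(t)\le C\delta^{-1}\sup_{|u-t|\le5\delta}|\omega g|$.

Among the intervals of length $2$ in $[t_0+3,t_1-3]$, take the one whose center is nearest to $t$. Let $s$ be the maximum of $|\omega g|$ on it. Lemma 6.1 gives $s\le C_{q,\delta}(\eta^{-1/q}\|\omega g\|_t+\widetilde M^{-q-1})$, with $\eta$ and $\widetilde M$ evaluated at $t$.

Apply the two-constants theorem to the rectangle slit along this interval. It gives $|\omega g|\le s^\varpi$ on $|u-t|\le5\delta$. We can always take $\varpi$ to be an absolute constant $\varpi_0>0$. When $j=q$, the interval is centered at $t$ and we can take $\varpi=1-C\delta$.

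Fix $q\ge40/\varpi_0$. Then fix $\delta$ small enough that Lemma 6.1 holds and that $q(1/\varpi-1)\le1$ for $\varpi=1-C\delta$. Now use
$$s^\varpi\le X+X^{1-1/\varpi}s\qquad\text{with }X=\widetilde M^{-j}.$$
The coefficient of $s$ is at most $\widetilde M$ when $j=q$, and at most $\widetilde M^{q/40}$ when $j=1$. In both cases it is at most $\eta^{-1/40}$, and the claim follows. ∎

Partition $R$ into intervals $I$ with lengths in $[1,2]$. Put $\eta_I=\sup_I\eta$ and $\|g\|_I^2=\sum_{a_i\in I}g(a_i)^2$, and define
$$\operatorname{cost}(R)=\eta(t_0)+\eta(t_1)+\int_R\eta^2.$$
The cuts are separated, so $\sum_R\operatorname{cost}(R)^2\lesssim\varepsilon^2$.

Substitute Corollary 6.2 into Lemma 4.4. At the two cuts, the factor $\widetilde M^{-1}$ cancels the inflation in $\eta+\mu=\eta\widetilde M$. In the interior, (13) gives $\widetilde M^{-q}\lesssim\eta+e^{-\operatorname{dist}(t,\text{cuts})}$. Using the slow variation of $\eta$, we conclude that every admissible $g$ satisfies
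$$\Big|\int_R\xi_{a,b}\,g\Big|+\sum_I\eta_I\sup_Ig^*\lesssim\operatorname{cost}(R)+\sum_I\eta_I^{9/10}\|\omega g\|_I.\tag{15}$$

### 6.2 A small correction

Let $\xi_w^R$ be the part of $\xi_{w,b}$ contributed by the indices with $b_i\in R$. Define
$$W_R(t)=e^{\operatorname{dist}(t,R)/2},\qquad\Psi_R(w)=\int W_R\,|\operatorname{sech}*\xi_w^R|,\qquad\Psi=\Big(\sum_R\Psi_R^2\Big)^{1/2}.$$
If $\Psi_R(w)\neq0$, then $\operatorname{sech}*\xi_w^R$ is analytic and almost everywhere nonzero. So $\Psi_R$ is differentiable at $w$, and for $b_i\in R$,
$$\partial_i\Psi_R(w)=-(\operatorname{sech}*\sigma_R)(w_i),\qquad\text{where }\sigma_R=W_R\operatorname{sgn}(\operatorname{sech}*\xi_w^R).\tag{16}$$

Taking Fourier transforms shows that every $g\in\mathcal H$ equals $\operatorname{sech}*\sigma$ on $\mathbb L$, where $\sigma(t)=\pi^{-1}\operatorname{Re}g(t+\mathrm i\pi/2)$. Put $s_R=\sup|\sigma|/W_R$, with the supremum over the line of $R$. The mean value inequality and the bound $\sum_RW_R^{-2}\lesssim1$ give an absolute constant $C_0$ with
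$$\sum_Rs_R^2\le C_0^2\|g\|^2,\qquad\text{and hence}\qquad\|\xi_{w,b}\|_*\le C_0\Psi(w).\tag{17}$$

**Lemma 6.3.** There is a configuration $a+v$ such that $|v_i|\le\delta\omega(a_i)$ for all $i$, $\sum_{a_i\in I}v_i^2\le\eta_I^{3/2}$ for all $I$, and $\Psi(a+v)\lesssim\varepsilon$.

*Proof.* In each run, minimize $\Psi_R(a+v)$ over all $v_i=\omega(a_i)y_i$ such that $\sum_{a_i\in I}y_i^2\le\eta_I^{3/2}$ for each $I$. For small $\varepsilon$ this forces $|y_i|\le\delta$. On the line of $u_0$ we have $0\le\omega(a_i)\le a_i-u_0$, so $a+v$ is a configuration.

Suppose that the minimum is nonzero, and put $g=\operatorname{sech}*\sigma_R$ at the minimizer. A constant multiple of $g$ is admissible. By (16), the minimizer maximizes the linear form with coefficients $\omega(a_i)g(a_i+v_i)$ over the constraint set. Thus, for each $I$,
$$\sum_{a_i\in I}v_ig(a_i+v_i)=\eta_I^{3/4}\Big(\sum_{a_i\in I}\omega(a_i)^2g(a_i+v_i)^2\Big)^{1/2}.$$
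Within $\delta$ of $a_i$ we have $|g'|\le g^*(a_i)/\delta$. It follows that
$$\Psi_R(a+v)=\int_R\xi_{a,b}\,g-\sum_{a_i\in R}\int_{a_i}^{a_i+v_i}g\ \le\int_R\xi_{a,b}\,g-\sum_I\eta_I^{3/4}\|\omega g\|_I+\frac2\delta\sum_I\eta_I^{3/2}\sup_Ig^*.$$
Now apply (15). For small $\varepsilon$ we have $C\eta_I^{9/10}\le\eta_I^{3/4}$, and so $\Psi_R(a+v)\lesssim\operatorname{cost}(R)$. ∎

We also need to bound the total movement near zero.

**Lemma 6.4.** We have $\sum_i\big|\int_{a_i}^{a_i+v_i}\chi\big|+\int|\xi_{a,b}|\chi\lesssim1$.

*Proof.* Summing over the entries $x$ of both $\alpha$ and $\beta$,
$$\sum_x\min\{x/\ell_*,\ \ell_*/x\}\le2\ell_*S(\mathrm i\ell_*)\le4N_*.\tag{18}$$
If the segment from $a_i$ to $a_i+v_i$ meets the support of $\chi$, then $\alpha_i\le3\ell_*/4$ and $|v_i|\lesssim\alpha_i/\ell_*$. Since $\chi\lesssim1/N_*$, the first sum is $O(1)$.

For the second term, take $z=\Phi(u_0+\mathrm i)$. Then $|z|\asymp\operatorname{Im}z\asymp\ell_*$ and $|\theta(z)|\le1$. We have $\arg(z-x)=\arg z+O(x/\ell_*)$ for $0\le x\le\ell_*$, and $\arg(z-x)=\pi-O(\ell_*/x)$ for $x>\ell_*$. By (18),
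$$\theta(z)=(\pi-\arg z)\,\xi_{\alpha,\beta}(\ell_*)+O(N_*).$$
So $|\xi_{\alpha,\beta}(\ell_*)|\lesssim N_*$. Using (18) once more gives $\int_0^{\ell_*}|\xi_{\alpha,\beta}|\lesssim\ell_*N_*$, which is the required bound. ∎

For $g\in\mathcal H$ and $0\le s\le1$, we have
$$\Big|\sum_iv_ig(a_i+sv_i)-\langle\xi_{a,a+v},g\rangle\Big|\lesssim\sum_I\eta_I^{3/2}\sup_Ig^*\lesssim\varepsilon\|g\|.$$
Also $\|\xi_{a,a+v}\|_*\lesssim\varepsilon$, by (5), (17), and Lemma 6.3. Thus the segment from $a$ to $a+v$ has speed $O(\varepsilon)$ in the norm $\|\cdot\|_*$, and Theorem 4.5 applies at each of its points. With Lemma 6.4, we obtain
$$|\bar F(a)-\bar F(a+v)|\lesssim\varepsilon+\nu.\tag{19}$$

### 6.3 Finishing by total positivity

Within each run, sort both $a+v$ and $b$, and call the first list $a'$. This changes neither $\bar F$ nor $\Psi$. In each run, an interval from $a_i'$ to $b_i$ that points right and one that points left now have disjoint interiors. So Lemma 6.4 gives $\sum_i|\int_{a_i'}^{b_i}\chi|\lesssim1$.

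Let $\Lambda=C_0/\varepsilon_1$, and let $\kappa>0$ be arbitrary. On the box of configurations with each $w_i$ between $a_i'$ and $b_i$, define
$$\mathcal J(w)=\bar F(w)-\bar F(b)-\Lambda\Psi(w)-\sum_i\Big|\int_{w_i}^{b_i}(\nu\chi+\kappa)\Big|.$$
We claim that $\mathcal J\le0$.

Suppose instead that $\mathcal J$ has a positive maximum at $w$. Then $w\neq b$, and hence $\Psi(w)>0$. Since $0\le\bar F\le1$, we also have $\Psi(w)<1/\Lambda$. By (17), Theorem 4.5 applies at $w$. It gives $g=\operatorname{sech}*\sigma$ with $\sum_Rs_R^2\le C_0^2<\Lambda^2$. Consequently, some run $R$ satisfies
$$s_R<\Lambda_R:=\Lambda\Psi_R(w)/\Psi(w).$$
For this run, $\sigma+\Lambda_R\sigma_R$ has the same sign as $\operatorname{sech}*\xi_w^R$ almost everywhere. Put $h=\operatorname{sech}*(\sigma+\Lambda_R\sigma_R)$. Two applications of Lemma 2.5 show that the sign pattern of $h$ is a subsequence of that of $\xi_w^R$.

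Now take any index $i$ in this run with $w_i\ne b_i$. Moving $w_i$ toward $b_i$ cannot increase $\mathcal J$. By (16) and Theorem 4.5, this means that
$$\operatorname{sgn}(b_i-w_i)\,h(w_i)\le-\kappa.$$
Choose one such index from each sign block of $\xi_w^R$. The chosen points $w_i$ are weakly increasing, and $h$ takes strictly alternating signs at them, so they are distinct. These signs are opposite to the signs of the blocks. Thus the pattern of $\xi_w^R$ contains its own negation as a subsequence. That is impossible, since the two have the same length. This proves the claim.

Evaluate $\mathcal J$ at $a'$ and let $\kappa\to0$. We obtain $\bar F(a')-\bar F(b)\lesssim\varepsilon+\nu$. The same argument applies to $1-\bar F$. Together with (19), this proves Theorem 4.6. ∎

### 6.4 Wrapping up the lower bound

By (2), the appended entries, including $\gamma_0$, change the acceptance probabilities by $O(n/m_J)$. For the original spectra, Theorems 4.5 and 4.6 therefore give
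$$|F(\alpha)-F(\beta)|\le C\varepsilon+C\sqrt{n/m_J},$$
provided that $\varepsilon$ and $n/m_J$ are small enough. Fix $\varepsilon$ small enough that the first term is below $1/8$. This fixes $J$, so $m_J$ is an absolute constant times $m_0$. The second term is then below $1/8$ whenever $n\le cm_0$, for a suitable absolute $c>0$.

This proves Theorem 4.1. With Theorem 3.1 and Section 2.2, it completes the proof of Theorem 1.5. ∎

## 7 Evaluating the formula

### 7.1 Proof of Theorem 1.6

For $|z-x_0|>\tau$, we have
$$\phi(z)=\sum_{k\ge2}\frac{\Delta_k}{k(z-x_0)^k}.$$
Write $m(\alpha,\beta)=\inf_{k\ge2}|\Delta_k|^{-2/k}$. Since $|\Delta_k|\le2k$, we have $m(\alpha,\beta)\gtrsim1$.

**The lower bound.** Fix a pair. Let $m=\min\{m(\alpha,\beta),\tau^{-2}\}/100$ and $R=m^{-1/2}$. If $|z-x_0|\le R$, then $S(z)\ge2/(1.1R)^2>m$. So on $\Omega_m$ we have $|z-x_0|>R$, and
$$\frac{|\theta|}y\le\sum_{k\ge2}\frac{|\Delta_k|}{|z-x_0|^{k+1}}\le\sum_{k\ge2}\frac{(R/10)^k}{|z-x_0|^{k+1}}\le\frac{R^2}{90|z-x_0|^3}.$$
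Hence $D_m<1$, and Theorem 1.5 gives $n^*(\alpha,\beta)\gtrsim m$. Now take the supremum over pairs.

**The upper bound.** We may assume that $\bar m\le10^{-4}\tau^{-2}$, since otherwise there is nothing to prove. Let $R=\bar m^{-1/2}/10\ge10\tau$, and take $n=C/R^2$. Call a spectrum $\gamma$ *consistent* if $|\widehat P/P_\gamma-1|\le1/4$ whenever $|z-x_0|\ge R$. Accept if and only if some member of $\mathcal A$ is consistent.

For the true spectrum, (3) bounds the mean square of $\widehat P/P_\gamma-1$ on the circle $|z-x_0|=R/2$. This function is holomorphic outside that circle and vanishes at infinity. By Cauchy's formula and Markov's inequality, the true spectrum is consistent with probability at least $9/10$ when $C$ is large.

Suppose that $\alpha\in\mathcal A$ and $\beta\in\mathcal B$ were both consistent. Then $|\phi|\le1$ on $|z-x_0|=R$, so $|\Delta_k|\le kR^k\le(2R)^k$ for all $k$. This gives $m(\alpha,\beta)\ge25\bar m$, a contradiction. So the test is correct whenever the true spectrum is consistent. ∎

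### 7.2 Proof of Theorem 1.7

The two characteristic polynomials differ by a constant, so the first $d-1$ power sums agree. The measure $dA/y^2$ is unchanged by the substitution $z=(2+t)/(2d)$. Write $t=\cos(u-\mathrm iv)$, with $0<u<\pi$ and $v>0$. Then $\operatorname{Im}t=\sin u\sinh v$, and the area element is $(\sin^2u+\sinh^2v)\,du\,dv$.

Since $P_\beta/P_\alpha=1+1/(T_d(t)-\frac12)$, we have
$$|\theta|\asymp|\sin(du)|\,e^{-dv}\qquad\text{for }v\ge3/d.$$
The roots $t_i$ are cosines of angles with spacing $\Theta(1/d)$, and $S\asymp d\sum_i|t-t_i|^{-2}$. Therefore $S\gtrsim d^2/(v+1/d)$ whenever $v\le1$. Similarly, $S\lesssim d^2/v$ when $u\in[\pi/3,2\pi/3]$ and $1/d\le v\le1$.

Let $m=cd^3/\ln d$ with $c$ small. Then $v\ge3(\ln d)/d$ on $\Omega_m$. Using $|\sin(du)|\le d\sin u$, we get
$$D_m\lesssim d^2\int_{3(\ln d)/d}^\infty e^{-2dv}\coth^2v\,\mathrm dv\to0.$$

Now let $m=Cd^3/\ln d$ with $C$ large, and put $v_0=(\ln d)/(4d)$. Then $\Omega_m$ contains the region $u\in[\pi/3,2\pi/3]$, $v\in[v_0,v_0+1/d]$. Hence
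$$D_m\gtrsim\frac{e^{-2dv_0}}{d\,v_0^2}\asymp\frac{\sqrt d}{\ln^2d}\to\infty.$$
Thus $m^*\asymp d^3/\log d$, and Theorem 1.5 finishes the proof. ∎

## References

[AISW20] J. Acharya, I. Issa, N. Shende, and A. Wagner. Estimating quantum entropy. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[Arn86] V. Arnold. Hyperbolic polynomials and Vandermonde mappings. *Funct. Anal. Appl.*, 1986.

[Bia97] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.

[BOW19] C. Bădescu, R. O'Donnell, and J. Wright. Quantum state certification. *STOC*, 2019.

[BST26] A. Bakshi, A. V. Singh, and X. Tan. Optimal spectrum estimation. arXiv:2609.30171.

[CHW07] A. Childs, A. Harrow, and P. Wocjan. Weak Fourier–Schur sampling, the hidden subgroup problem, and the quantum collision problem. *STACS*, 2007.

[FOW26] M. Fanizza, R. O'Donnell, and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

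[GB10] M. Guţă and C. Butucea. Quantum U-statistics. *J. Math. Phys.*, 2010.

[Giv87] A. Givental. Moments of random variables and the equivariant Morse lemma. *Russian Math. Surveys*, 1987.

[Hör67] L. Hörmander. Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.*, 1967.

[Kar68] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[Kos89] V. Kostov. On the geometric properties of Vandermonde's mapping and on the problem of moments. *Proc. Roy. Soc. Edinburgh A*, 1989.

[Lev80] B. Levin. *Distribution of Zeros of Entire Functions*. AMS, revised edition, 1980.

[MdW16] A. Montanaro and R. de Wolf. A survey of quantum property testing. *Theory of Computing Graduate Surveys*, 2016.

[OO98] A. Okounkov and G. Olshanski. Shifted Schur functions. *St. Petersburg Math. J.*, 1998.

[OW15] R. O'Donnell and J. Wright. Quantum spectrum testing. *STOC*, 2015. arXiv:1501.05028.

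[Pom92] C. Pommerenke. *Boundary Behaviour of Conformal Maps*. Springer, 1992.

[PR23] A. Parusiński and A. Rainer. Perturbation theory of polynomials and linear operators. arXiv:2308.01299.

[PSTW26] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.

[PTTW26] A. Pelecanos, X. Tan, E. Tang, and J. Wright. Beating full state tomography for unentangled spectrum estimation. *SODA*, 2026.

[Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[Val08] P. Valiant. Testing symmetric properties of distributions. *STOC*, 2008.

[Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
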